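# Optimal Query Complexities of Rank-Based Zeroth-order Algorithms under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based zeroth-order algorithms are recommended mainly for objectives that are noisy or rugged as well as ill-conditioned. We determine the query complexity of such problems, up to factors polylogarithmic in the dimension $d$ and the condition number $\kappa$. For smooth strongly convex functions with a fixed level of multiplicative noise, the complexity is
$$\widetilde\Theta\big(d^2\min\{\kappa,d\}\log(1/\varepsilon)\big).$$
The lower bound holds for all randomized algorithms that see function values. An evolution strategy that ranks two points per iteration attains it. Hence values give at most a polylogarithmic advantage over ranks, acceleration is impossible, and covariance adaptation is minimax optimal for $\kappa\ge d$. For star-convex functions with $\kappa\ge d$, the complexity is $\widetilde\Theta(d^3\log(1/\varepsilon))$ even with exact values. This is a factor $d$ above the complexity of convex functions.

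## 1 Introduction

Evolution strategies such as CMA-ES [9] and xNES [7] update a sampling distribution from the order of the sampled function values. Learning the covariance of this distribution is expensive, and exact values of a smooth function are better spent on finite differences. The case for these algorithms therefore rests on noisy or rugged objectives. A standard noise model, used in the BBOB benchmark [8], multiplies the optimality gap by a log-normal factor. Linear convergence remains possible under multiplicative noise [1, 10].

Without noise, much is known. Ye [19] studies a rank-based method on smooth strongly convex functions and states a complexity of $\widetilde{\mathcal O}(d\kappa\log(1/\varepsilon))$, with a step size computed from gradients and function values. That paper asks whether values permit a lower complexity than ranks. Comparison-based methods have since reached accelerated rates [16], including $\mathcal O(d\sqrt\kappa\log(1/\varepsilon))$ [21]. For general convex functions, about $d^2$ exact values are sufficient [14] and necessary [20]. For recent convergence results on evolution strategies, see [6, 11].

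For noisy and rugged objectives, the known bounds are less complete. With additive noise, Shamir [17] proves a lower bound of order $d^2/\varepsilon^2$. For general convex functions, Rajaraman [15] raises it to about $d^{5/2}/\varepsilon^2$, while Lattimore and György [12] need about $d^3/\varepsilon^2$ queries. Adversarial relative errors make convex optimization intractable [18]. Lee and Valiant [13] show that star-convex functions, however rugged, can be minimized with polynomially many queries. None of these results identifies the cost of multiplicative noise or of star-convexity.

Our contributions are as follows.

- **A lower bound for all algorithms.** Under multiplicative noise of level $\sigma\le1$, smooth strongly convex optimization needs $\widetilde\Omega(\sigma^2d^2\min\{\kappa,d\}\log(1/\varepsilon))$ function values (Theorem 2). This is the main result.
- **A cubic lower bound without noise.** Star-convex optimization needs $\widetilde\Omega(d^3\log(1/\varepsilon))$ exact values (Theorem 3). To our knowledge, no super-quadratic bound was known.
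- **A matching rank-based algorithm.** For fixed $\sigma$, an evolution strategy attains both bounds (Theorem 1 and Corollary 4). It adapts its step size from ranks alone.

Our hard functions hide the minimizer in a narrow random valley. This idea, and the use of Fisher information to measure what is known about the valley, come from [15]. The main new step is a Hardy inequality for the posterior distribution. It shows that one query raises the expected log-determinant of the posterior Fisher matrix by only $\mathcal O(\sigma^{-2}d^{-2})$, whatever has been learned before.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they are numbered. Throughout, $d$ exceeds an absolute constant and
$$1\le\kappa\le e^d,\qquad e^{-d}\le\varepsilon\le\tfrac1{16},\qquad 0\le\sigma\le1,\qquad \Lambda=\log(d\kappa).$$
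In our results, a tilde hides powers of $\Lambda$.

The objective $f:\mathbb R^d\to\mathbb R$ has a minimizer $x^*$, and $h=f-f(x^*)$. In both assumptions below, $L/\mu\le\kappa$.

**Assumption 1 (class $\mathcal F_\kappa$).** The function $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (class $\mathcal S_\kappa$).** The function $f$ is Borel measurable, and for all $x$ and all $t\in[0,1]$,
$$h(x^*+t(x-x^*))\le t\,h(x),\qquad \tfrac\mu2\|x-x^*\|^2\le h(x)\le\tfrac L2\|x-x^*\|^2 .$$

The first inequality is star-convexity. We have $\mathcal F_\kappa\subset\mathcal S_\kappa$, and members of $\mathcal S_\kappa$ need not be continuous.

A query at $x$ produces $f(x^*)+h(x)e^{\sigma\xi}$, with a fresh $\xi\sim\mathcal N(0,1)$. A value-based algorithm sees these numbers, and a rank-based algorithm sees only their order.

Given $x_0$ and $R\ge\|x_0-x^*\|$, an algorithm must return $\hat x$ with $\|\hat x-x^*\|\le\varepsilon R$ with probability at least $2/3$. This implies $h(\hat x)\le L\varepsilon^2R^2/2$. Let $Q_{\rm val}(\mathcal C,\sigma)\le Q_{\rm rank}(\mathcal C,\sigma)$ be the least query budgets with which randomized algorithms of the two kinds do this for every $f\in\mathcal C$. By rescaling, these budgets do not depend on $R$.

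## 3 Algorithm Description

The algorithm keeps a mean $x_t$ and an invertible matrix $A_t$. A mutation is $z=e^\zeta v$, where $v$ is uniform on the sphere of radius $\sqrt d$ and $\zeta$ is independently uniform on $[0,1]$. With $\rho=\zeta(1-\zeta)$ and $\rho'=1-2\zeta$, define
$$a=(\rho-\rho'/d)\,e^{-\zeta}v,\qquad B=az^\top-\rho I .$$
The matrix $B$ is symmetric, and $\operatorname{tr}B=-\rho'$. These quantities play the role of the Gaussian scores in xNES [7].

**Algorithm 1.** Set $A_0=RI$. For $t=0,\dots,T-1$:

1. If $\|A_t\|\le\varepsilon R/U$, return $x_t$.
2. Draw $y=x_t+A_tz+p$ and an independent copy $y'$.
3. Rank the two points. Set $w=1$ if $y$ is better, $w=-1$ if it is worse, and $w=0$ for a tie.
4. Using the $a$ and $B$ of $y$, set $x_{t+1}=x_t+\eta wA_ta$ and $A_{t+1}=A_t(I-N)^{-1}$.

If the loop ends, return $x_T$.

Here $\gamma=c_1/\Lambda$ and $\eta=c_2\gamma/d$. The constants $c_1\le1\le C_1$ are fixed in Lemma 1, and $c_2$ in Lemma 2. The algorithm has two modes.

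| | Isotropic mode | Full mode |
|---|---|---|
| $N$ | $\eta_1w(\operatorname{tr}B)I$ | $\eta_0I+\eta_1wB$ |
| $U$ | $32\sqrt{\kappa d}$ | $256\,C_1\Lambda d/\gamma$ |
| $\eta_1$ | $\eta\gamma/(4U^2)$ | $\eta/(2C_1\Lambda U)$ |
| $p$ | $0$ | $\delta e^{-\chi/\gamma}p_0$ |

In the full mode, $\eta_0=\eta_1\gamma/(32d)$ and $\delta=\varepsilon R/(8U\sqrt d)$. The variables $\chi\sim\mathrm{Unif}[0,1]$ and $p_0\sim\mathcal N(0,I)$ are independent of everything else.

The small perturbation $p$ prevents $A_t$ from collapsing in a few directions. Its log-uniform scale follows an idea of Lee and Valiant [13]. The matrix is learned about $d$ times more slowly than the mean, as in [12].

## 4 Convergence Analysis and Query Complexities

We first analyze one iteration of Algorithm 1. We then bound what an arbitrary algorithm can learn, and construct the hard functions. The main theorems follow in Section 4.4. Facts (P1)–(P4) are listed in the appendix.

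### 4.1 Descent Analysis

Take $R=1$ and $f\in\mathcal S_\kappa$. In the isotropic mode, assume also that $f\in\mathcal F_\kappa$. Condition on the past, drop the index $t$, and set
$$u=A^{-1}(x^*-x),\quad g=\mathbb E[wa],\quad S=\mathbb E[wB],\quad s=\operatorname{tr}S,\quad D=\langle g,u\rangle-s .$$
We have $\|a\|\le\sqrt d$, $\|B\|_F\le d$ and $|\operatorname{tr}B|\le1$. By (P1), every fixed vector $b$ satisfies
$$\mathbb E\langle a,b\rangle^2\le\|b\|^2,\qquad \mathbb E\|Bb\|^2\le d\|b\|^2,\qquad \mathbb E(b^\top Bb)^2\le2\|b\|^4. \tag{4.1}$$

Let $\Omega(y)=\mathbb E[w\mid y]$. This is a nonincreasing function of $f(y)$ with values in $[-1,1]$. Put $\omega(z)=\mathbb E_p\,\Omega(x+Az+p)$. For an affine vector field $X$ and a Lipschitz function $k$,
$$\lim_{\tau\downarrow0}\frac{\mathbb E\big[\rho\, k(z)\big(\omega(z+\tau X(z))-\omega(z)\big)\big]}{\tau}
=\mathbb E\big[w\big(k\langle a,X\rangle-\rho k\operatorname{div}X-\rho\langle\nabla k,X\rangle\big)\big]. \tag{4.2}$$
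Indeed, the density $\pi$ of $z$ is proportional to $\|z\|^{-d}$ on an annulus. Thus $\rho\pi$ is Lipschitz with compact support, and $\nabla(\rho\pi)=-a\pi$. A change of variables and dominated convergence give (4.2), with no smoothness required of $\omega$.

**Lemma 1.** Suppose that $\|A\|>\varepsilon/U$ and $\|u\|\le U$. For suitable $c_1$ and $C_1$:

1. $D\ge\gamma$.
2. In the full mode, $-u^\top Su\le C_1\Lambda D\|u\|$.
3. In the full mode, $|b^\top Sb|\le H\|b\|\,\|Ab\|$ for all $b$, where $H=e^{1/\gamma}/\delta$.
4. In the isotropic mode, $\langle g,u\rangle\ge D/2$ whenever $\|u\|\ge U/2$.

*Proof.* Let $\mathcal D(k)$ denote (4.2) for $X(z)=u-z$, so that $\mathcal D(1)=D$. Put $y_\tau=x^*+(1-\tau)(y-x^*)$. The laws of $p$ and $(1-\tau)p$ are within total variation distance $\gamma|\log(1-\tau)|$. Hence
$$\omega(z+\tau(u-z))-\omega(z)\ge\mathbb E_p[\Omega(y_\tau)-\Omega(y)]-2\gamma|\log(1-\tau)|. \tag{4.3}$$
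Star-convexity gives $\log h(y_\tau)\le\log h(y)-\tau$, so the expectation is nonnegative.

*Part 1.* Let $e$ be a top right singular vector of $A$, oriented so that $\langle e,u\rangle\le0$. Consider the event
$$\langle e,v\rangle\ge\tfrac12,\qquad \|p\|\le\|A\|/4,\qquad|\xi|\le1 .$$
It is independent of $\zeta$. By (P1) and Markov's inequality, its probability is at least an absolute constant that does not depend on $c_1$.

On this event, $\|y-x^*\|$ is at least $\|A\|/4$ and lies within $3\sqrt d\|A\|$ of $\|Au\|$. So $Y=\log h(y)+\sigma\xi$ lies in a fixed interval of length at most $\log\kappa+2\log(25\sqrt d)+2\le2\Lambda$.

Let $(\tilde\rho,\tilde Y)$ belong to the second point, and cut the interval into cells of length $\tau$. By symmetry and Cauchy–Schwarz over the cells,
$$\mathbb E\big[\rho(\Omega(y_\tau)-\Omega(y))\big]\ge\mathbb E\big[\rho\tilde\rho\,\mathbf 1\{-\tau<\tilde Y-Y\le0\}\big]\ge\tfrac12\mathbb E\big[\rho\tilde\rho\,\mathbf 1\{|\tilde Y-Y|<\tau\}\big]\ge\frac{c\tau}{\Lambda}.$$
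Then (4.3) gives $D\ge c/\Lambda-\gamma/3$, which is at least $\gamma$ for small $c_1$.

*Part 2.* Assume $u\ne0$. Let $e=u/\|u\|$ and $k(z)=10\Lambda+\langle e,z\rangle$. By (4.2),
$$\mathcal D(k)=10\Lambda D+u^\top Se+\mathbb E[w(\rho+\rho')\langle e,z\rangle],$$
and the last term is at most $3$.

Write $k=k_+-k_-$. Inequality (4.3) gives $\mathcal D(k_+)\ge-2\gamma\,\mathbb E[\rho k_+]\ge-C$. By (P1), $\Pr(k\le0)\le e^{-6\Lambda}$. Since $U\le e^{4\Lambda}$, the right side of (4.2) gives $|\mathcal D(k_-)|\le CdUe^{-6\Lambda}\le C$. Therefore $-u^\top Se\le10\Lambda D+C$. By Part 1, this is at most $C_1\Lambda D$.

*Part 3.* Averaging over $p$ makes $\Omega$ an $H$-Lipschitz function. Taking $k=1$ and $X(z)=\langle z,b\rangle b$ in (4.2) gives $b^\top Sb=\mathbb E[\rho\langle z,b\rangle\,\partial_b\omega(z)]$. The claim follows from $|\partial_b\omega|\le H\|Ab\|$.

*Part 4.* Assumption 1 implies
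$$\langle\nabla f(y),y-x^*\rangle\ge h(y)\ge\frac{\|\nabla f(y)\|\,\|y-x^*\|}{2\sqrt\kappa}.$$
Here $y-x^*$ is a positive multiple of $z-u$. If $\|z\|\le3\sqrt d$ and $\|u\|\ge16\sqrt{\kappa d}$, then
$$\langle\nabla f(y),u+z\rangle\le\|\nabla f(y)\|\Big(2\|z\|-\frac{\|z-u\|}{2\sqrt\kappa}\Big)\le0 .$$
So $\omega$ does not decrease along $X(z)=u+z$, and (4.2) gives $\langle g,u\rangle+s\ge0$. Adding $D=\langle g,u\rangle-s$ proves the claim. ∎

Define $V=\|u\|^2/(2\eta)$. Let $\ell=\log\det A$ in the full mode and $\ell=\log\|A\|$ in the isotropic mode. We write $\Delta$ for the change over one iteration.

**Lemma 2.** Under the hypotheses of Lemma 1, and for small $c_2$:

1. $\mathbb E[\Delta V+\Delta\ell/\eta_1]\le-\gamma/4$.
2. $\mathbb E\Delta V\le-\gamma/8$ whenever $\|u\|\ge U/2$.
3. $\|\Delta u\|\le U/10$, $|\Delta V|\le CU^2$ and $\mathbb E(\Delta V)^2\le CU^2$.
4. In the full mode, $\mathbb E\,\Delta\|A^{-1}\|_F^2\le dH^2$.

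*Proof.* The update gives $\Delta u=-\eta wa-Nu+\eta wNa$. In both modes, $\eta_1U\le\eta$ and $\|N\|\le1/2$. From (4.1),
$$\mathbb E\|Nu\|^2\le4\eta^2d,\quad\|\Delta u\|\le4\eta U,\quad\mathbb E\|\Delta u\|^2\le C\eta^2d,\quad\mathbb E\langle u,\Delta u\rangle^2\le C\eta^2U^2 .$$
These bounds prove Part 3. They also show that the second-order terms of $\mathbb E\Delta V$ sum to at most $C\eta d\le\gamma/16$. Hence
$$\mathbb E\Delta V\le-\langle g,u\rangle-\eta^{-1}u^\top\mathbb E[N]u+\gamma/16. \tag{4.4}$$

We use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. It bounds $\mathbb E\Delta\ell/\eta_1$ by $s+\gamma/32+4\eta_1d^2$ in the full mode, and by $s+\eta_1$ in the isotropic mode. In both cases,
$$\mathbb E\Delta\ell/\eta_1\le s+\gamma/16. \tag{4.5}$$

In the full mode, (4.4) and Lemma 1(2) give
$$\mathbb E\Delta V\le-s-D/2-(\eta_0/\eta)\|u\|^2+\gamma/16 .$$
Adding (4.5) proves Part 1. Part 2 follows from $|s|\le1$ and $\eta_0U^2/(4\eta)=1$.

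In the isotropic mode, (4.4) gives $\mathbb E\Delta V\le-\langle g,u\rangle+5\gamma/16$. Part 1 follows from (4.5), and Part 2 from Lemma 1(4).

For Part 4, let $b$ be a column of $A^{-1}$, so that $\|Ab\|=1$. It is replaced by $(I-N)b$, and $\mathbb E\|Nb\|^2\le4\eta_1^2d\|b\|^2\le\eta_0\|b\|^2$. By Lemma 1(3),
$$\mathbb E\Delta\|b\|^2\le-\eta_0\|b\|^2+2\eta_1H\|b\|\le\eta_1^2H^2/\eta_0\le H^2 .$$
Summing over the columns completes the proof. ∎

### 4.2 Information Analysis

We now consider arbitrary algorithms, with $\sigma>0$. An object indexed by $t$ is *predictable* if it is determined by the observations $Y_1,\dots,Y_{t-1}$.

The first lemma says that an algorithm cannot quickly find many directions in which an unknown matrix is small.

**Lemma 3.** Let $G\in\mathbb R^{m\times d'}$, with $m\ge4$, have independent $\mathcal N(0,1/m)$ entries. Let $Y_t=\psi_t(Gx_t)+\sigma\xi_t$, where $x_t$ and $\psi_t$ are predictable. Suppose that $\psi_t$ is $C^1$, has a bounded gradient, and satisfies $\|\nabla\psi_t(z)\|\le8/\|z\|$. Then, for all $\alpha,\beta>0$,
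$$\mathbb E\log\det\Big(I+\beta\sum_{t\le n}\frac{x_tx_t^\top}{\|Gx_t\|^2}\Big)\le2\alpha d'+8n\Big(\frac{64}{\sigma^2m^2}+\frac\beta\alpha\Big),$$
where terms with $x_t=0$ are omitted.

*Proof.* Let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_t$. The gradient of the log posterior density, evaluated at $G$, is
$$\Sigma_t=-mG+\sigma^{-1}\sum_{i\le t}\xi_i\nabla\psi_i(Gx_i)\,x_i^\top .$$
Put $\mathcal I_t=m^{-2}\mathbb E_t[\Sigma_t^\top\Sigma_t]$ and $b_t=\mathbb E_{t-1}\|Gx_t\|^{-2}$. Both are finite, because each posterior density is at most a multiple of the prior density. We have $\mathcal I_0=I$. Since $\xi_t$ is centered and independent of $G$ and the past,
$$\mathbb E_{t-1}\mathcal I_t\preceq\mathcal I_{t-1}+\frac{64}{\sigma^2m^2}\,b_tx_tx_t^\top. \tag{4.6}$$

Next we prove a Hardy inequality. For $e\in\mathbb R^{d'}$, the vector field $G\mapsto Gx_te^\top/\|Gx_t\|^2$ has divergence $(m-2)\langle x_t,e\rangle/\|Gx_t\|^2$. We integrate by parts against the posterior. There is no boundary term, since $m\ge4$ and the posterior has Gaussian tails. Thus
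$$(m-2)\,|\langle x_t,e\rangle|\,b_t=\Big|\mathbb E_{t-1}\frac{\langle\Sigma_{t-1}e,Gx_t\rangle}{\|Gx_t\|^2}\Big|\le m\sqrt{e^\top\mathcal I_{t-1}e}\,\sqrt{b_t}.$$
Since $e$ is arbitrary,
$$b_tx_tx_t^\top\preceq4\,\mathcal I_{t-1}. \tag{4.7}$$

Let $K_t=I+\beta\sum_{i\le t}b_ix_ix_i^\top$ and $Z_t=K_t+\alpha\mathcal I_t$. By (4.7), $b_tx_t^\top Z_{t-1}^{-1}x_t\le4/\alpha$. Concavity of $\log\det$ and (4.6) give
$$\mathbb E_{t-1}\log\det Z_t\le\log\det Z_{t-1}+4\Big(\frac{64}{\sigma^2m^2}+\frac\beta\alpha\Big).$$
We have $\log\det Z_0\le\alpha d'$ and $K_n\preceq Z_n$. So $\mathbb E\log\det K_n$ is at most half of the claimed bound.

Finally, let $P_t=K_t+\beta\sum_{i\le t}x_ix_i^\top/\|Gx_i\|^2$. Since $P_{t-1}\succeq K_{t-1}$,
$$\frac{\det P_t}{\det P_{t-1}}\le1+\beta\big(b_t+\|Gx_t\|^{-2}\big)\,x_t^\top K_{t-1}^{-1}x_t .$$
By Jensen's inequality, the logarithm of this ratio has conditional mean at most
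$$\log\big(1+2\beta b_tx_t^\top K_{t-1}^{-1}x_t\big)\le2\log\frac{\det K_t}{\det K_{t-1}} .$$
Hence $\mathbb E\log\det P_n\le2\,\mathbb E\log\det K_n$, which proves the lemma. ∎

The second lemma turns such a determinant into a bound on mutual information. It uses the standard potential of online ridge regression [2].

**Lemma 4.** Let $\theta$ be a random unit vector. Let $Y_t=\Psi_t(\langle q_t,\theta\rangle)+\xi_t$, where $q_t$ and $\Psi_t$ are predictable and $\Psi_t$ is $1$-Lipschitz. Then, for every $\lambda>0$,
$$I(\theta;Y_1,\dots,Y_n)\le\lambda+2\mathcal L,\qquad\text{where }\ \mathcal L=\mathbb E\log\det\Big(I+\lambda^{-1}\sum_{t\le n}q_tq_t^\top\Big).$$

*Proof.* Introduce auxiliary observations $W_t=\langle q_t,\theta\rangle+\xi'_t$ with fresh standard Gaussian noise. Define
$$P_t=\lambda I+\sum_{i\le t}q_iq_i^\top,\quad\hat\theta_t=P_t^{-1}\sum_{i\le t}W_iq_i,\quad \nu_t=q_t^\top P_{t-1}^{-1}q_t,\quad e_t=\langle q_t,\hat\theta_{t-1}-\theta\rangle .$$
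Then $\mathcal L=\mathbb E\sum_t\log(1+\nu_t)$, and $P_t(\hat\theta_t-\theta)=P_{t-1}(\hat\theta_{t-1}-\theta)+\xi_t'q_t$.

The nonnegative quantity $(\hat\theta_t-\theta)^\top P_t(\hat\theta_t-\theta)$ starts at $\lambda$. By the Sherman–Morrison formula, its increment has conditional mean $(\nu_t-e_t^2)/(1+\nu_t)$. Therefore
$$\mathbb E\sum_t\frac{e_t^2}{1+\nu_t}\le\lambda+\mathcal L. \tag{4.8}$$
The same formula gives $\langle q_t,\hat\theta_t-\theta\rangle=(e_t+\nu_t\xi'_t)/(1+\nu_t)$.

Consider a reference process that does not involve $\theta$. At step $t$, it draws $W_t\sim\mathcal N(\langle q_t,\hat\theta_{t-1}\rangle,1+\nu_t)$ and then $Y_t\sim\mathcal N(\Psi_t(\langle q_t,\hat\theta_t\rangle),1)$. The mutual information is at most the mean KL divergence of the true process, given $\theta$, from this reference. Step $t$ contributes at most the mean of
$$\frac12\Big(\log(1+\nu_t)+\frac{e_t^2-\nu_t}{1+\nu_t}\Big)+\frac{e_t^2+\nu_t^2}{2(1+\nu_t)^2}\le\frac12\log(1+\nu_t)+\frac{e_t^2}{1+\nu_t}.$$
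Summing over $t$ and applying (4.8) completes the proof. ∎

We now define the random valley. Let $m=\lfloor3d/4\rfloor$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Put $M=G(I-\theta\theta^\top)$, where $G$ is an independent $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries.

Given $\theta$, the matrix $M$ is Gaussian on $\theta^\perp$. Given $M$, the vector $\theta$ is uniform on the unit sphere of $\ker M$, by rotation invariance. This kernel has dimension $d-m$.

The wall of the valley is either $\phi(t)=t^2$ or
$$\phi(t)=\begin{cases}0,&0\le t\le1,\\ (t-1)^2/2,&1\le t\le2,\\ t-3/2,&t\ge2.\end{cases} \tag{4.9}$$
Both choices satisfy $0\le t\phi'(t)\le8(\phi(t)+1/4)$ and $t\le\phi(t)+3/2$.

**Lemma 5.** Let $1\le k\le d$ and $n\le n_0:=c_3\sigma^2kd^2$, where $c_3\le1$ is a small constant. Suppose that
$$Y_t=\log\Big(\max\{\|x_t-\theta\|^2,\tfrac14\}+\phi(\sqrt k\|Mx_t\|)+\iota_t\Big)+\sigma\xi_t,$$
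where $x_t$ and $\iota_t\ge0$ are predictable. Then the probability that $\|x_t-\theta\|<1/2$ for some $t\le n+1$ is at most $1/8$.

*Proof.* First condition on $M$. The mean of $Y_t$ depends on $\theta$ only through $\langle x_t,\theta\rangle\in[-\|x_t\|,\|x_t\|]$. On this interval, the argument of the logarithm is at least
$$\max\{(\|x_t\|-1)^2,\tfrac14\}+\phi(\sqrt k\|Mx_t\|)\ge\tfrac1{16}\big(1+\|x_t\|+\sqrt k\|Mx_t\|\big).$$
Extend the mean by constants outside the interval. Lemma 4 then applies to $Y_t/\sigma$ with
$$q_t=\frac{32\,x_t}{\sigma(1+\|x_t\|+\sqrt k\|Mx_t\|)} .$$
If $\bar x_t$ is the projection of $x_t$ onto $\theta^\perp$, then
$$q_tq_t^\top\preceq\frac{2048}{\sigma^2}\Big(\frac{\bar x_t\bar x_t^\top}{k\|M\bar x_t\|^2}+\theta\theta^\top\Big).$$

Take $\alpha=10^{-3}$ and $\lambda=\alpha d$. To bound the expected log-determinant, condition on $\theta$ instead. Lemma 3 applies on $\theta^\perp$ with $\beta=2048/(\sigma^2k\lambda)$. Since $k\le d$, we obtain
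$$I(\theta;Y_1,\dots,Y_n\mid M)\le\alpha d+2\Big(2\alpha d+\frac{Cc_3d}{\alpha^2}+\log\Big(1+\frac{2048d^2}{\alpha}\Big)\Big)\le6\alpha d$$
for small $c_3$.

The inequality $\|x_t-\theta\|<1/2$ forces $\langle x_t/\|x_t\|,\theta\rangle\ge\sqrt3/2$. If $\theta$ and the observations were independent given $M$, then by (P1) the event in the lemma would have probability at most $(n+1)e^{-3d/32}\le e^{-d/16}$. By (P3), its true probability is at most $16(6\alpha d+\log2)/d\le1/8$. ∎

### 4.3 Hard Functions and Events

To obtain the factor $\log(1/\varepsilon)$, we place an independent valley at each of $J\le d$ scales. Let $(\theta_j,M_j)$, for $j\le J$, be independent copies of $(\theta,M)$. Put
$$r_j=d^{-4(j-1)},\qquad o_j=\sum_{i\le j}r_i\theta_i,\qquad x^*=o_J .$$
With $\phi$ from (4.9), define
$$\Phi_j(x)=r_j^2\,\phi\Big(\frac{\sqrt k\|M_j(x-o_j)\|}{r_j}\Big),\qquad f_j(x)=\|x-o_j\|^2+\sum_{i\le j}\Phi_i(x),\qquad f=f_J .$$
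Let $\mathcal E$ be the event that $\|M_j\|\le3$ for all $j$, and that
$$\max\{\|M_ix\|,\|M_jx\|\}\ge c_4\|x\|\qquad\text{for all }x\text{ and all }i\ne j .$$

**Lemma 6.** For a small constant $c_4$, we have $\Pr(\mathcal E)\ge1-e^{-cd}$. There is a constant $C_0\ge10$ such that the following hold on $\mathcal E$.

1. $f\in\mathcal F_{C_0k}$, with minimizer $x^*$ and $f(x^*)=0$.
2. If $\|x-o_j\|\ge r_j/2$, then $|\log f(x)-\log f_j(x)|\le C\sqrt k\,d^{-4}$.

*Proof.* By (P2), the nonzero singular values of $M_j$ lie in $[c,3]$ with probability at least $1-e^{-cd}$.

The kernel of $M_j$ is distributed as the range of a $d\times(d-m)$ Gaussian matrix. Apply (P2) to this matrix and to its projection onto $(\ker M_i)^\perp$. With probability at least $1-e^{-cd}$, every unit vector in $\ker M_j$ is then at distance at least $c$ from $\ker M_i$. In that case, no unit vector is close to both kernels. A union bound over all pairs proves the claim about $\mathcal E$.

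*Part 1.* Each $\Phi_j$ is convex, so $f$ is $2$-strongly convex. Fix $x$, and put $r=\|x-x^*\|$ and $t_j=\sqrt k\|M_j(x-o_j)\|/r_j$. Since $\|x^*-o_j\|\le2d^{-4}r_j$, the number $t_j$ is within $1/2$ of $\sqrt k\|M_j(x-x^*)\|/r_j$. In particular, $f(x^*)=0$.

The gradient of $\Phi_j$ is Lipschitz, and almost everywhere
$$\|\nabla^2\Phi_j(x)\|\le\frac{27k}{1+t_j}\,\mathbf 1\{t_j>1\}.$$
We split the indices into three groups.

- If $r_j\ge6\sqrt k\,r$, then $t_j\le1$ and the term vanishes.
- At most one index has $r<r_j<6\sqrt k\,r$.
- Among the indices with $r_j\le r$, all but at most one satisfy $1+t_j\ge c_4r/r_j$, by $\mathcal E$.

The terms in the last group form a geometric series. Hence $\|\nabla^2f\|\le Ck$ almost everywhere.

*Part 2.* Let $r=\|x-o_j\|\ge r_j/2$. Then $\big|\|x-x^*\|^2-r^2\big|\le Cd^{-4}r^2$. Since $\phi(t)\le t$,
$$\sum_{i>j}\Phi_i(x)\le C\sqrt k\,r\sum_{i>j}r_i\le C\sqrt k\,d^{-4}r^2 .$$
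The claim follows because $f_j(x)\ge r^2$. ∎

### 4.4 Main Theorems and Query Complexities

**Theorem 1 (upper bound).** For every $\sigma\in[0,1]$, Algorithm 1 returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon R$ with probability at least $3/4$, using at most $2T$ queries, in each of these cases:

1. isotropic mode, $f\in\mathcal F_\kappa$ with $\kappa\le d$, and $T=C\kappa d^2\Lambda^3(\Lambda+\log\frac1\varepsilon)$;
2. full mode, $f\in\mathcal S_\kappa$, and $T=Cd^3\Lambda^5(\Lambda+\log\frac1\varepsilon)$.

*Proof.* Take $R=1$, so that $\|u_0\|\le1$ and $\ell_0=0$. Let $t_*$ be the first $t$ such that $\|A_t\|\le\varepsilon/U$, or $\|u_t\|>U$, or $t=T$. The algorithm succeeds if $t_*<T$ and $\|u_{t_*}\|\le U$.

We first show that $u_t$ stays bounded. Let $\lambda=c\gamma/U^2$. By Lemma 2(2)–(3), $\mathbb Ee^{\lambda\Delta V}\le1$ when $U/2\le\|u\|\le U$. When $\|u\|\le U/2$, the next norm is at most $0.6U$. Hence
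$$\mathbb Ee^{\lambda V_{t_*}}\le(T+1)e^{0.18\lambda U^2/\eta}.$$
Since $T$ is polynomial in $d$, Markov's inequality gives
$$\Pr(\|u_{t_*}\|>U)\le(T+1)e^{-0.32\lambda U^2/\eta}\le(T+1)e^{-cd}\le\tfrac18 .$$

Next, Lemma 2(1) and optional stopping give
$$\frac\gamma4\,\mathbb Et_*\le\frac1{2\eta}-\frac{\mathbb E\ell_{t_*}}{\eta_1}.$$
In the isotropic mode, $-\ell_{t_*}\le\log(2U/\varepsilon)$. In the full mode, the AM–GM inequality, Jensen's inequality and Lemma 2(4) give
$$-\mathbb E\ell_{t_*}\le\frac d2\log\frac{\mathbb E\|A_{t_*}^{-1}\|_F^2}{d}\le\frac d2\log(1+TH^2)\le Cd\Big(\Lambda+\log\frac1\varepsilon\Big).$$
The factor $1/(\gamma\eta_1)$ is $\mathcal O(\kappa d^2\Lambda^3)$ in the isotropic mode and $\mathcal O(d^2\Lambda^5)$ in the full mode. So $\mathbb Et_*\le T/8$ when the constant in $T$ is large, and $\Pr(t_*=T)\le1/8$. ∎

**Theorem 2 (lower bound with noise).** For $\kappa\ge C_0$ and $0<\sigma\le1$,
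$$Q_{\rm val}(\mathcal F_\kappa,\sigma)\ge c\,\sigma^2d^2\min\{\kappa,d\}\Big(1+\frac{\log(1/\varepsilon)}{\log d}\Big).$$
Without the last factor, the bound already holds for the quadratic functions in $\mathcal F_\kappa$.

*Proof.* Use the random function of Section 4.3 with $x_0=0$, $R=2$ and
$$k=\min\{\kappa/C_0,\,d\},\qquad J=1+\Big\lfloor\frac{\log(1/(16\varepsilon))}{4\log d}\Big\rfloor .$$
Fix an algorithm that makes at most $Jn_0/2$ queries, and condition on its random seed. Treat its output as one more query, which is not answered.

We keep a stage counter $j$, starting at $1$. On a query $x$, we increase $j$ until $\|x-o_j\|\ge r_j/2$. If $j$ exceeds $J$, the run is *complete* and we stop it. An incomplete run fails, because its output satisfies
$$\|\hat x-x^*\|\ge r_j/4\ge r_J/4>\varepsilon R .$$

Consider an ideal oracle that answers with a noisy value of $f_j$ during stage $j$. Under this oracle, $(\theta_j,M_j)$ is independent of everything that happens before stage $j$. Substituting $x=o_{j-1}+r_jx'$ and using $M_j\theta_j=0$ gives
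$$r_j^{-2}f_j(x)=\|x'-\theta_j\|^2+\phi(\sqrt k\|M_jx'\|)+r_j^{-2}\sum_{i<j}\Phi_i(x).$$
Given the earlier stages and their parameters, the last term is predictable. So stage $j$ coincides with the experiment of Lemma 5 until it ends.

Call a stage *short* if it ends after at most $n_0$ answers. By Lemma 5, the expected number of short stages is at most $J/8$. A complete run has at least $J/2$ short stages. Under the ideal oracle, it therefore has probability at most $1/4$.

Now fix parameters in $\mathcal E$. The run has at most $\sigma^2d^4$ answers. By Lemma 6(2), the KL divergence between the stopped real and ideal runs is at most
$$\sigma^2d^4\cdot\frac{Ckd^{-8}}{\sigma^2}\le Cd^{-3}.$$
By (P4), the real success probability, averaged over $f$ and the seed, is at most $1/4+o(1)$ as $d\to\infty$. Since $\Pr(\mathcal E)=1-o(1)$, some $f\in\mathcal F_\kappa$ has success probability below $2/3$.

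For quadratics, take $f(x)=\|x-\theta\|^2+k\|Mx\|^2$ and apply Lemma 5 with $\phi(t)=t^2$. When $\|M\|\le3$, the condition number is at most $1+9k\le\kappa$. ∎

**Theorem 3 (lower bound with exact values).** For $\kappa\ge9C_0$,
$$Q_{\rm val}(\mathcal S_\kappa,0)\ge\frac{c\,d^2\min\{\kappa,d\}}{\log d}\Big(1+\frac{\log(1/\varepsilon)}{\log d}\Big).$$

*Proof.* Let $\sigma=1/(4\sqrt{\log d})$. Draw $f$ as in the proof of Theorem 2, with $\kappa/9$ in place of $\kappa$. Partition the unit sphere into finitely many Borel cells of small diameter. Give each cell an independent standard Gaussian, clipped to $[-1/\sigma,1/\sigma]$.

Let $\xi(x)$ be the value of the cell that contains $(x-x^*)/\|x-x^*\|$. Define
$$\tilde f(x)=f(x)e^{\sigma\xi(x)},\qquad\tilde f(x^*)=0 .$$
The multiplier lies in $[1/e,e]$ and is constant on each ray from $x^*$. So $\tilde f\in\mathcal S_\kappa$ on $\mathcal E$.

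Fix an algorithm that makes at most $Jn_0/2\le d^4$ queries. We may assume that they are distinct. Run it first on noisy values of $f$. The logarithms of the answers have positive densities, so the joint law of $x^*$ and the queries is absolutely continuous with respect to a law under which they are independent. Also, $x^*$ lies on any fixed line with probability zero. Hence, almost surely, no query equals $x^*$ and no two queries lie on one ray from $x^*$.

For a sufficiently fine partition, the probability that two queries share a cell is therefore at most $1/d$. The probability that some noise variable exceeds $1/\sigma$ in absolute value is at most $2d^{-4}$. Outside these two events, the noisy run on $f$ and the exact run on $\tilde f$ can be coupled to coincide. By the proof of Theorem 2, the average success probability on $\tilde f$ is at most $1/4+o(1)$. ∎

**Corollary 4.** For every fixed $\sigma\in(0,1]$ and all $\kappa\ge C_0$, both $Q_{\rm val}(\mathcal F_\kappa,\sigma)$ and $Q_{\rm rank}(\mathcal F_\kappa,\sigma)$ equal
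$$\widetilde\Theta\big(d^2\min\{\kappa,d\}\log(1/\varepsilon)\big).$$
For all $\kappa\ge d$, both $Q_{\rm val}(\mathcal S_\kappa,0)$ and $Q_{\rm rank}(\mathcal S_\kappa,0)$ equal $\widetilde\Theta\big(d^3\log(1/\varepsilon)\big)$.

*Proof.* Apply Theorem 1, using the isotropic mode for $\mathcal F_\kappa$ with $\kappa\le d$ and the full mode otherwise. Theorems 2 and 3 give the lower bounds. ∎

### 4.5 Discussion

**Are ranks enough?** In both settings of Corollary 4, one comparison per pair of queries is as good as the values themselves, up to logarithmic factors. This answers the question of [19] for these noisy and rugged objectives.

**Why is there no acceleration?** A query with a unit-length component along an unknown valley also climbs its wall. The value there is large, so the noise is large too and masks the slope along the valley. An algorithm can take short steps, at a cost of about $\kappa d^2$ queries. It can instead learn the valley, at a cost of about $d^2$ queries for each of $d$ directions. Lemma 5 shows that no other strategy is substantially cheaper. Thus step-size adaptation alone is optimal up to $\kappa\approx d$, and covariance adaptation is optimal beyond that point.

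**What is not settled?** We have not optimized the powers of $\Lambda$. The lower bound scales as $\sigma^2$, while our upper bound does not improve as $\sigma\to0$, so the case of vanishing noise remains open. Algorithm 1 is a simplified strategy, and we make no claim that default CMA-ES attains the same rate. Finally, the functions in Theorem 3 vary at arbitrarily fine angular scales, as is permitted in [13]. That theorem does not cover classes with a prescribed Lipschitz constant.

## 5 Conclusion

Under a fixed level of multiplicative noise, smooth strongly convex optimization costs $\widetilde\Theta(d^2\min\{\kappa,d\}\log(1/\varepsilon))$ queries. Ill-conditioned star-convex optimization costs $\widetilde\Theta(d^3\log(1/\varepsilon))$ queries even without noise. A rank-based evolution strategy attains both rates. Its cubic cost for learning a covariance matrix is therefore unavoidable on these problems.

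## References

1. Arnold, D. V. (2002). *Noisy Optimization with Evolution Strategies*. Kluwer.
2. Azoury, K. S. & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43.
3. Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
4. Cover, T. M. & Thomas, J. A. (2006). *Elements of Information Theory*. Wiley.
5. Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.
6. Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.
7. Glasmachers, T., Schaul, T., Yi, S., Wierstra, D. & Schmidhuber, J. (2010). Exponential natural evolution strategies. *GECCO*.
8. Hansen, N., Finck, S., Ros, R. & Auger, A. (2009). Real-parameter black-box optimization benchmarking 2009: Noisy functions definitions. INRIA research report.
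9. Hansen, N. & Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2).
10. Jebalia, M., Auger, A. & Hansen, N. (2011). Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica*, 59.
11. Kimura, R. & Akimoto, Y. (2026). Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.
12. Lattimore, T. & György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
13. Lee, J. C. H. & Valiant, P. (2016). Optimizing star-convex functions. *FOCS*.
14. Protasov, V. Yu. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59.
15. Rajaraman, N. (2026). The price of hidden curvature. arXiv preprint.
16. Richtárik, P. & Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
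17. Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
18. Singer, Y. & Vondrák, J. (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*.
19. Ye, H. (2025). Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv preprint.
20. Zhang, H., Zhang, C., Qi, Z. & Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
21. *A few accelerated results when the oracle can only compare function values.* arXiv:2612.48260.

## Appendix A: Probability Tools

**(P1) Spherical marginals.** Let $v$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and let $e$ be a unit vector. Then $\mathbb E\langle e,v\rangle^2=1$ and $\mathbb E\langle e,v\rangle^4\le3$. For $t\ge0$, we have $\Pr(\langle e,v\rangle\ge t)\le\exp(-t^2/2)$ [3]. Symmetry and the Paley–Zygmund inequality give $\Pr(\langle e,v\rangle\ge1/2)\ge3/32$.

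**(P2) Gaussian matrices [5].** Let $n_1\ge n_2$. With probability at least $1-2\exp(-t^2/2)$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie in $[\sqrt{n_1}-\sqrt{n_2}-t,\ \sqrt{n_1}+\sqrt{n_2}+t]$.

**(P3) Change of measure [4].** For probability measures $P,Q$ and an event $E$, the data processing inequality gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.

**(P4) Pinsker's inequality [4].** For every event $E$, we have $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
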